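\documentclass{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\n}{{\boldsymbol n}}
\newcommand{\tg}{{\boldsymbol t}}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}

\begin{document}

\title[Eradication cost for the Keller--Segel logistic model]{The cost of eradicating the cells by bilinear control of the signal in the Keller--Segel logistic model in $2D$ domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Keller--Segel logistic system in a smooth bounded planar domain, with a bilinear $L^p$ control, $p>2$, acting only on the chemical. Such a control removes no cells, yet it can make their total mass arbitrarily small. Suppose that the control region stays away from the boundary or contains a neighbourhood of a boundary point. For an attractive signal, the least cost of leaving mass $\varepsilon$ at time $T$ is asymptotic to $|\log\varepsilon|^{p-1}/(S\,T^{p-2})$, where $S$ is a sharp Gagliardo--Nirenberg constant. For a repulsive signal the order is the same, but the cost is asymptotically $(p/(p-1))^{p-1}$ times larger when the control region and the time are small and some cells start away from that region. For a positive growth rate and controls bounded in $L^p$ at each time, we find the exact threshold for persistence of the mass and the best exponential rate of extinction above it.
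\end{abstract}

\maketitle

\section{Introduction}

\subsection{The controlled model}
Let $\Omega\subset\R^2$ be a bounded connected open set with $C^\infty$ boundary, and let $\Omega_c\subset\Omega$ be open and nonempty. Braz e Silva, Guill\'en-Gonz\'alez, Perusato and Rodr\'iguez-Bellido \cite{BGPR} studied the system
\begin{equation}\label{KS}
\left\{\begin{array}{rcll}
\partial_tu-\Delta u+\kappa\nabla\cdot(u\nabla v)&=&ru-\mu u^2&\text{in }Q=(0,T)\times\Omega,\\
\partial_tv-\Delta v+v&=&u+fv\,1_{\Omega_c}&\text{in }Q,\\
\partial_\n u=\partial_\n v&=&0&\text{on }(0,T)\times\partial\Omega,\\
u(0)=u_0,\quad v(0)&=&v_0&\text{in }\Omega,
\end{array}\right.
\end{equation}
for a cell density $u$, a chemical signal $v$ and a control $f$ on $Q_c=(0,T)\times\Omega_c$. We extend $f$ by zero. Throughout, $r\in\R$, $\mu>0$ and $\kappa\ne0$; the signal attracts if $\kappa>0$ and repels if $\kappa<0$. We fix $2<p<\infty$, write $p'=p/(p-1)$, and assume
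\[
0\le u_0\in L^2(\Omega),\quad u_0\not\equiv0,\qquad 0\le v_0\in W^{2-2/p_0,p_0}(\Omega),
\]
where $p_0\in(2,\min\{p,3\})$ is close to $2$.

\begin{definition}[\cite{BGPR}]
Given $f\in L^p(Q_c)$, a weak solution of \eqref{KS} is a pair of nonnegative functions
\begin{align*}
&u\in C([0,T];L^2)\cap L^2(0,T;H^1),&&\partial_tu\in L^2(0,T;(H^1)'),\\
&v\in C([0,T];W^{2-2/p_0,p_0})\cap L^{p_0}(0,T;W^{2,p_0}),&&\partial_tv\in L^{p_0}(Q),
\end{align*}
that take the initial values and solve the $u$-problem variationally and the $v$-problem almost everywhere.
\end{definition}

The total mass $m(t)=\int_\Omega u(t)$ satisfies
\begin{equation}\label{mass}
m'=rm-\mu\int_\Omega u^2 .
\end{equation}
The control does not appear here. It can reduce the population only by crowding the cells, so that they die of their own competition. We ask whether the population can be eradicated in this way, and at what price. With the control cost of \cite{BGPR}, the price is
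\begin{equation}\label{cost}
\mathcal C(\varepsilon,T)=\inf\{\mathcal E(f):\ m(T)\le\varepsilon\},\qquad
\mathcal E(f)=\frac1p\int_0^T\!\!\int_{\Omega_c}|f|^p .
\end{equation}

\subsection{Previous results}
Without control, the mass persists when $r>0$: Tao and Winkler \cite{TW} bounded it from below for global classical solutions of the attractive system in convex domains. See \cite{CRS} for recent persistence results in related models.

It is also known that a strong drift enhances absorption. For a logistic equation with advection along a fixed gradient, the stationary population tends to zero as the advection grows, under a condition on the critical points \cite{CCL}; its concentration is studied in \cite{CL}. Kiselev and Ryzhik \cite{KR} considered a parabolic--elliptic chemotaxis equation in the plane with superquadratic absorption. Without ambient flow, they proved that the surviving mass is at most of the order of the inverse sensitivity, and that this order is attained for some data. See also \cite{KNRY}. In these works the strength of the drift is a parameter. In \eqref{KS} the drift has to be produced by the control, which also chooses its shape.

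For bilinear controls of chemotaxis systems, the existence of optimal controls and first-order conditions are proved in \cite{GMR,BGPR,GMRV}, and a numerical method is developed in \cite{GPRT}. A control acting on the sensitivity is treated in \cite{SWY}. Controllability results such as \cite{CG,TY} steer the system to positive trajectories. We know of no earlier result on extinction caused by a control of the signal alone, or on its cost.

Several ingredients below come from elsewhere. Maximizing a principal eigenvalue over potentials of given $L^p$ norm is Keller's problem \cite{Keller}, and its duality with the Gagliardo--Nirenberg inequality is classical, see \cite{CFL}. The quotient of a Lebesgue norm by the mass is used in \cite[Lemma 2.2]{KR}. Singular sources of signal were used to promote aggregation in \cite{TeW}. The obstruction that we find for repulsion is related to the waiting time for the heat equation under positivity constraints \cite{LTZ}.

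\subsection{Main contributions of the paper}
Let
\[
S_p=\sup_{0\ne\varphi\in H^1(\R^2)}\frac{\|\varphi\|_{L^{2p'}}^{2p}}{\|\nabla\varphi\|_{L^2}^2\|\varphi\|_{L^2}^{2p-2}} .
\]
For the results on a finite horizon we assume one of two geometries:
\begin{equation}\tag{G}\label{G}
\begin{array}{ll}
\overline{\Omega_c}\subset\Omega,&\text{and then }S:=S_p;\\
\Omega_c\supset\Omega\cap B_\varrho(x_1)\text{ for some }x_1\in\partial\Omega,\ \varrho>0,\quad&\text{and then }S:=2S_p.
\end{array}
\end{equation}
We normalize the cost by setting
\[
\Theta(\varepsilon,T)=\frac{S\,T^{p-2}}{|\log\varepsilon|^{p-1}}\;\mathcal C(\varepsilon,T).
\]
The first theorem gives the order of the cost, and its exact asymptotics for attraction.

\begin{theorem}\label{T1}
Assume \eqref{G} and let $T>0$. Every control leaves $m(T)>0$, and
\[
1\le\liminf_{\varepsilon\to0}\Theta(\varepsilon,T)\le\limsup_{\varepsilon\to0}\Theta(\varepsilon,T)\le(p')^{p-1}.
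\]
If $\kappa>0$, then $\lim_{\varepsilon\to0}\Theta(\varepsilon,T)=1$.
\end{theorem}

For repulsion, neither bound can be improved in general.

\begin{theorem}\label{T2}
Let $\kappa<0$.
\begin{itemize}
\item[(a)] Assume \eqref{G}. There is $T_0=T_0(\Omega,\Omega_c)$ such that, for $T>T_0$,
\[
\limsup_{\varepsilon\to0}\Theta(\varepsilon,T)\le\Big(\frac{T}{T-T_0}\Big)^{p-2}.
\]
\item[(b)] There are absolute constants $K>5$ and $c_*>0$ with the following property. Suppose that $\Omega_c\subset B_\delta(x_0)$, $B_{K\delta}(x_0)\subset\Omega$, $u_0\not\equiv0$ on $\Omega\setminus B_{5\delta}(x_0)$ and $T\le c_*\delta^2$. Then
\[
\lim_{\varepsilon\to0}\Theta(\varepsilon,T)=(p')^{p-1}.
\]
\end{itemize}
\end{theorem}

The last theorem concerns an infinite horizon and does not need \eqref{G}. With $\|\varphi\|_{H^1}^2=\|\nabla\varphi\|_{L^2}^2+\|\varphi\|_{L^2}^2$, define for $a\ge0$
\[
\sigma(a)=\max_{\|\varphi\|_{L^2(\Omega)}=1}\Big(a\|\varphi\|_{L^{2p'}(\Omega_c)}^2-\|\varphi\|_{H^1(\Omega)}^2\Big),\qquad
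a_*=\min_{\varphi}\frac{\|\varphi\|_{H^1(\Omega)}^2}{\|\varphi\|_{L^{2p'}(\Omega_c)}^2}.
\]
Thus $\sigma(a)$ has the sign of $a-a_*$. Let $\mathcal F_a$ be the set of controls on $(0,\infty)$ with $\|f(t)\|_{L^p(\Omega_c)}\le a$ for a.e.\ $t$.

\begin{theorem}\label{T3}
Let $r>0$, and let $\kappa$ have either sign.
\begin{itemize}
\item[(a)] If $a<a_*$, then $\inf_{f\in\mathcal F_a}\inf_{t\ge0}m(t)>0$.
\item[(b)] If $a\ge a_*$, then every $f\in\mathcal F_a$ satisfies $\limsup_{t\to\infty}t^{-1}\log(1/m(t))\le p'\sigma(a)$.
\item[(c)] If $a>a_*$, then some $f\in\mathcal F_a$ satisfies $\lim_{t\to\infty}t^{-1}\log(1/m(t))=p'\sigma(a)$.
\item[(d)] If $a=a_*$, then some $f\in\mathcal F_a$ satisfies $\liminf_{t\to\infty}m(t)=0$.
\end{itemize}
\end{theorem}

\begin{remark}\rm
The limits, the threshold and the rate do not depend on $|\kappa|$, $r$, $\mu$ or the size of the data. For attraction, access to the boundary halves the cost. The factor $(p')^{p-1}$ lies between $2$ and $e$. For repulsion, we do not determine the limit of $\Theta$ outside the situation of Theorem \ref{T2}(b). All statements concern the total mass, and the cost does not penalize the signal, which becomes large.
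\end{remark}

The controls work in two stages. The first multiplies the signal by a large factor $A$, at the fastest rate $\sigma$. The second has bounded cost and shapes the signal into a trap. A smooth trap with nondegenerate critical points leaves a mass of order $A^{-1}$, up to logarithms. An $L^p$ control can do better inside $\Omega_c$, where it can create a profile $|x|^\alpha$ with any $\alpha\in(2/p',2)$. This leaves a mass of order $A^{-2/\alpha}$, which explains the factor $p'$. To use it, one must bring nearly all the cells to $\Omega_c$. In the situation of Theorem \ref{T2}(b), the positivity of the signal makes this impossible.

Section \ref{S2} contains preliminary results. Theorems \ref{T1}, \ref{T2} and \ref{T3} are proved in Sections \ref{S3}, \ref{S4} and \ref{S5}.

\section{Preliminary results}\label{S2}

We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, $\|\cdot\|=\|\cdot\|_2$, $B_\varrho=B_\varrho(0)$ and $\HH=\partial_t-\Delta+1$. Parabolic problems carry the homogeneous Neumann condition on $\partial\Omega$. Constants $c,C>0$ may depend on the data, but they depend on the control only through bounds that are indicated.

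\begin{theorem}[{\cite[Theorem 1.2]{BGPR}}]
For every $T>0$ and $f\in L^p(Q_c)$, system \eqref{KS} has a unique weak solution.
\end{theorem}

In particular, controls can be concatenated. From \eqref{mass} and $m^2\le|\Omega|\|u\|^2$ we get, for every control,
\begin{equation}\label{basic}
m(t)+\int_t^{t+1}\|u\|^2\le C\qquad(t\ge0).
\end{equation}
We use the Gagliardo--Nirenberg and Nash inequalities
\begin{equation}\label{GN}
\|\varphi\|_s\le C\|\varphi\|_{H^1}^{1-2/s}\|\varphi\|^{2/s}\quad(2\le s<\infty),\qquad
\|\varphi\|^2\le C\|\varphi\|_{H^1}\|\varphi\|_1 .
\end{equation}
For an interval $I$, let $\Y(I)=L^\infty(I;H^1)\cap L^2(I;H^2)$. Then $\|\nabla w\|_{L^4(I\times\Omega)}\le C\|w\|_{\Y(I)}$.

We also use standard properties of the Neumann heat semigroup. If $\beta_0$ is a probability density and $t\ge d>0$, then $e^{t\Delta}\beta_0\ge c_d$, and $e^{t\Delta}\beta_0$ is bounded in every $C^k(\overline\Omega)$. It tends to $1/|\Omega|$ in every $C^k(\overline\Omega)$ as $t\to\infty$. All of this is uniform in $\beta_0$.

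\begin{theorem}[Maximal regularity, see \cite{LSU,FN}]\label{MR}
Let $\HH w=g$ on $I=(t_0,t_1)$, with $w(t_0)=w_0$. If $1<s<3$, or if $1<s<\infty$ and $w_0=0$, then
\[
\|w\|_{L^s(I;W^{2,s})}\le C\big(\|g\|_{L^s(I\times\Omega)}+\|w_0\|_{W^{2-2/s,s}}\big).
\]
Moreover, $\|w\|_{\Y(I)}\le C(\|g\|_{L^2(I\times\Omega)}+\|w_0\|_{H^1})$.
\end{theorem}

These estimates have \emph{uniformly local} versions. Each norm over $I$ is replaced by its supremum over subintervals of length at most one, and $C$ is then independent of $|I|$. To see this, split $g$ into unit time slices and use $\|e^{t(\Delta-1)}\|_{L^s\to W^{2,s}}\le Ce^{-t}$ for $t\ge1$.

\begin{lemma}\label{eig}
For $a>0$ there are $V_a\ge0$, vanishing outside $\Omega_c$, and $\varphi_a\in H^2(\Omega)$, positive on $\overline\Omega$, such that $\|V_a\|_p=a$, $\|\varphi_a\|=1$, $\partial_\n\varphi_a=0$ and
\[
\Delta\varphi_a-\varphi_a+V_a\varphi_a=\sigma(a)\varphi_a,\qquad\|\varphi_a\|_\infty\le C(1+a)^2 .
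\]
Under \eqref{G}, $p'\sigma(a)\sim(Sa^p/p)^{1/(p-1)}$ as $a\to\infty$.
\end{lemma}

\begin{proof}
By \eqref{GN} and compactness, $\sigma(a)>-1$ has a maximizer $\varphi_a\ge0$. Its Euler--Lagrange equation is the stated one, with $V_a$ the multiple of $\varphi_a^{2p'-2}1_{\Omega_c}$ of norm $a$. Positivity follows from $\varphi_a=(1+\sigma(a)-\Delta)^{-1}(V_a\varphi_a)$. By \eqref{GN}, $\|\varphi_a\|_{H^1}^2+|\sigma(a)|\le C(1+a)^{p'}$. Since $\|V_a\varphi_a\|\le Ca\|\varphi_a\|_{H^1}$ and $p'<2$, we obtain $\|\varphi_a\|_{H^2}\le C(1+a)^2$.

For the asymptotics, note that
\[
\max_{X>0}\big(a(SX)^{1/p}-X\big)=\frac1{p'}\Big(\frac{Sa^p}p\Big)^{1/(p-1)}.
\]
The upper bound therefore follows from
\begin{equation}\label{loc}
\|\varphi\|_{L^{2p'}(\Omega_c)}^{2p}\le(S+\epsilon)\big(\|\nabla\varphi\|^2+C_\epsilon\big)\qquad(\|\varphi\|=1,\ \epsilon>0).
\end{equation}
In the first geometry, \eqref{loc} is obtained by multiplying $\varphi$ by a cutoff. In the second, even reflection shows that the constant of a half-plane is at most $2S_p$. Take a partition $\sum\chi_j^2=1$ subordinate to nearly isometric charts. Then
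\[
\|\varphi\|_{2p'}^2\le\sum_j\|\chi_j\varphi\|_{2p'}^2\le(S+\epsilon)^{1/p}\sum_j\|\nabla(\chi_j\varphi)\|^{2/p}\|\chi_j\varphi\|^{2/p'},
\]
and H\"older's inequality gives \eqref{loc}, because $\sum\|\nabla(\chi_j\varphi)\|^2\le\|\nabla\varphi\|^2+C_\epsilon$.

For the lower bound, dilate a radial, compactly supported near-maximizer for $S_p$ so that $\|\nabla\varphi\|^2/\|\varphi\|^2$ equals the optimal $X$ above. Centre it at a point of $\Omega_c$, or at $x_1$. In the latter case each of the three integrals is asymptotically halved, which doubles the quotient.
\end{proof}

The next two lemmas show that $\sigma$ is the best growth rate of the signal. Put
\[
\Lambda(E,T)=\frac1{p'}\big(S\,E\,T^{p-2}\big)^{1/(p-1)}.
\]

\begin{lemma}\label{growth}
If $\HH w=g+fw$ on $I=(t_0,t_1)$, then
\begin{gather}
\frac d{dt}\|w\|\le\sigma(\|f\|_p)\|w\|+\|g\|,\label{L2}\\
\|w\|_{\Y(I)}\le C\Big(\|w(t_0)\|_{H^1}+\|g\|_{L^2(I\times\Omega)}+\|f\|_{L^2(I;L^p)}^{p/(p-2)}\|w\|_{L^\infty(I;L^2)}\Big),\label{H1}
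\end{gather}
and \eqref{H1} has a uniformly local version. Under \eqref{G}, the solutions of \eqref{KS} with $\mathcal E(f)\le E$ satisfy, uniformly in $f$,
\begin{equation}\label{vbound}
\log\big(2+\|v\|_{\Y(0,T)}\big)\le(1+o(1))\Lambda(E,T)\qquad(E\to\infty).
\end{equation}
\end{lemma}

\begin{proof}
Testing by $w$ and using $\int fw^2\le\|f\|_p\|w\|_{L^{2p'}(\Omega_c)}^2$ gives \eqref{L2}. Estimate \eqref{H1} follows from Theorem \ref{MR}, Young's inequality and
$\|fw\|\le C\|f\|_p\|w\|_{H^1}^{2/p}\|w\|^{1-2/p}$.
By Lemma \ref{eig} and Jensen's inequality, $\int_0^T\sigma(\|f\|_p)_+\,dt\le(1+o(1))\Lambda(E,T)$. Now apply \eqref{L2} and \eqref{H1} to $v$, and use \eqref{basic}.
\end{proof}

\begin{lemma}\label{amp}
If $f=0$ on $(t_0,t_0+d)$ and $f=V_a$ on $(t_0+d,t_0+d+T_1)$, then
\[
\int_\Omega v(t_0+d+T_1)\ge c_d(1+a)^{-4}e^{\sigma(a)T_1}\int_\Omega v(t_0).
\]
\end{lemma}

\begin{proof}
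We have $v(t_0+d)\ge c_d\int v(t_0)$ pointwise. While $f=V_a$,
\begin{equation}\label{dual}
\frac d{dt}\int_\Omega v\varphi_a=\sigma(a)\int_\Omega v\varphi_a+\int_\Omega u\varphi_a .
\end{equation}
Finally, $\|\varphi_a\|_1/\|\varphi_a\|_\infty\ge\|\varphi_a\|_\infty^{-2}\ge c(1+a)^{-4}$.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{S3}

We first bound the mass from below for an arbitrary control. We then construct the traps.

\subsection{A lower bound for the mass}

\begin{lemma}\label{lower}
Let $2<s<p$ and $s'=s/(s-1)$. Write $v=w+\psi$, where $\HH w=u$, $w(0)=v_0$ and $\HH\psi=fv$, $\psi(0)=0$. Put $b=1+\|\Delta w\|^2+\|\Delta\psi\|_s^{s'}$. There is $\gamma\in\R$, independent of $f$ and positive if $r>0$, such that
\[
\frac1{m(t)}\le Ce^{-\gamma t}+C\int_0^te^{-\gamma(t-t')}b(t')\,dt' .
\]
\end{lemma}

\begin{proof}
We work on the maximal interval where $m>0$; the estimate shows that it is the whole interval. Testing by $u$ gives
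\[
\frac d{dt}\|u\|^2+2\|\nabla u\|^2=-\kappa\int u^2\Delta v+2r\|u\|^2-2\mu\int u^3 .
\]
By \eqref{GN},
\[
\int u^2|\Delta v|\le C\|\Delta w\|\|u\|_{H^1}\|u\|+C\|\Delta\psi\|_s\|u\|_{H^1}^{2/s}\|u\|^{2/s'} .
\]
We apply Young's inequality, Nash's inequality $\|u\|_{H^1}^2\ge c\|u\|^4/m^2$, and $\int u^3\ge\|u\|^4/m$. This yields
\[
\frac d{dt}\log\|u\|^2+c\frac{\|u\|^2}{m^2}\le Cb+2r-2\mu\frac{\|u\|^2}m=Cb+\frac d{dt}\log m^2 .
\]
Hence $R=|\Omega|\|u\|^2/m^2\ge1$ satisfies $(\log R)'+c_1R\le Cb$. Also, by \eqref{mass}, $(1/m)'=-r/m+\mu R/|\Omega|$. Set
\[
H=\frac1m+\frac{2\mu}{c_1|\Omega|}\log R .
\]
Then $H'\le-r/m-\mu R/|\Omega|+Cb$. Since $R\ge\log R\ge0$, we get $H'+\gamma H\le Cb$ with $\gamma=\min\{r,c_1/2\}$. As $H\ge1/m$, the lemma follows.
\end{proof}

In particular $m(T)>0$. Theorem \ref{MR}, \eqref{basic} and $\|fv\|_s\le C\|f\|_p\|v\|_{H^1}$ give
\[
\frac1{m(T)}\le C\big(1+\|f\|_{L^p(Q_c)}\|v\|_{\Y(0,T)}\big)^{s'} .
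\]
Thus $\mathcal C(\varepsilon,T)\to\infty$ as $\varepsilon\to0$. By \eqref{vbound}, $\mathcal E(f)\le E$ implies $\log(1/m(T))\le(s'+o(1))\Lambda(E,T)$. Letting $s\uparrow p$, we conclude that
\begin{equation}\label{liminf}
\liminf_{\varepsilon\to0}\Theta(\varepsilon,T)\ge1 .
\end{equation}

\subsection{Loss of mass in a strong potential}

\begin{lemma}\label{kill}
Let $J=[t_2,t_3]$, $A\ge2$ and $L\ge1$. Suppose that $\kappa v=AP+W$ on $J\times\Omega$, where $P\in L^2(J;H^2)$, $\partial_\n P=0$ and $\|\nabla W\|_{L^4(J\times\Omega)}\le L$.
\begin{itemize}
\item[(i)] Let $1<\alpha<2$. Suppose that some $\eta\in C^1(J\times\overline\Omega)$ satisfies $0\le\eta\le L|x|^2$, $|\nabla\eta|\le L|x|$, $|\partial_t\eta|\le L\eta$ and
\begin{equation}\label{focus}
\eta^2\Delta P-\nabla(\eta^2)\cdot\nabla P\ge L^{-1}|x|^{\alpha+2}.
\end{equation}
Then $m(t_3)\le CA^{-2/\alpha}$.
\item[(ii)] Suppose that $|P|+|\partial_tP|+|\nabla P|+|\Delta P|\le L$, and that $|\{x:|\nabla P(t,x)|\le\varrho\}|\le L\varrho^2$ for all $\varrho>0$ and $t\in J$. Then $m(t_3)\le CA^{-1}\log^2A$.
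\end{itemize}
Here $C$ depends only on $L$, $|J|$, $\alpha$ and the data.
\end{lemma}

\begin{proof}
By \eqref{basic} we may assume that $A$ is large.

(i) Put $z=\eta u$ and test the $u$-equation by $2\eta^2u$:
\begin{align*}
\frac d{dt}\|z\|^2+2\|\nabla z\|^2\le{}&C\|z\|^2+2\int u^2|\nabla\eta|^2-A\int u^2\big(\eta^2\Delta P-\nabla(\eta^2)\cdot\nabla P\big)\\
&+2\int z\,\nabla W\cdot(\nabla z+u\nabla\eta).
\end{align*}
By \eqref{GN}, the last term is at most $2\|\nabla z\|^2+\int u^2|\nabla\eta|^2+b\|z\|^2$, where $b=C(1+\|\nabla W\|_4^4)$ has bounded integral over $J$. Enlarging $b$, we get
\[
\frac d{dt}\|z\|^2\le b\|z\|^2+\int u^2\big(C|x|^2-L^{-1}A|x|^{\alpha+2}\big).
\]
Set
\[
\rho=A^{-1/\alpha},\qquad N=\rho^{-2}\|z\|^2,\qquad D=\int u^2\big(1+|x/\rho|^{\alpha+2}\big).
\]
Young's inequality in the variable $|x/\rho|$ gives $N'\le bN+C_1\|u\|^2-cD$.

The integral of $(1+|x/\rho|^{\alpha+2})^{-1}$ over $\R^2$ is $C\rho^2$, so $m^2\le C\rho^2D$ by the Cauchy--Schwarz inequality. Also $\eta^2\le C|x|^{\alpha+2}$, so $AN\le CD$. In the derivative of $y=m+\mu N/C_1$, the term $\|u\|^2$ is cancelled by \eqref{mass}. Therefore
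\[
y'\le(b+|r|)y-c(\rho^{-2}m^2+AN)\le(b+|r|)y-c\min\{\rho^{-2}y^2,Ay\}.
\]
The function $\tilde y=y\exp(-\int_{t_2}^t(b+|r|))$ is comparable to $y$ and satisfies $\tilde y'\le-c\min\{\rho^{-2}\tilde y^2,A\tilde y\}$.

By \eqref{basic}, $\|u\|\le C$ at some time in the first third of $J$. At that time $\tilde y\le C\rho^{-2}$. Within a further time $CA^{-1}\log A\le|J|/3$, the function $\tilde y$ falls below $A\rho^2$. From then on $\tilde y'\le-c\rho^{-2}\tilde y^2$, and hence $\tilde y(t_3)\le C\rho^2$.

(ii) Let $h=L+1-P\in[1,2L+1]$ and $y=\int uh$. Then
\[
y'\le Cy-A\int u|\nabla P|^2-\int u\nabla W\cdot\nabla P-\mu\|u\|^2 .
\]
For every $\lambda>0$ we have the pointwise bounds
\begin{gather*}
u|\nabla W||\nabla P|\le\tfrac A2u|\nabla P|^2+\tfrac\mu2u^2+CA^{-2}|\nabla W|^4,\\
\tfrac A2u|\nabla P|^2+\tfrac\mu2u^2\ge\lambda u-\tfrac{\lambda^2}{2\mu}1_{\{A|\nabla P|^2\le2\lambda\}} .
\end{gather*}
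Thus $y'\le(C-c\lambda)y+C\lambda^3/A+CA^{-2}\|\nabla W\|_4^4$. Take for $\lambda$ a large multiple of $\log A$ and integrate.
\end{proof}

\subsection{Construction of the traps}
To apply part (ii) we need a reachable function with nondegenerate critical points, including those on the boundary. We obtain it by the usual transversality argument, as in \cite{Uhl}.

\begin{lemma}\label{Morse}
Let $d>0$ and $X=L^\infty((0,d/2)\times\Omega_c)$. For $g\in X$, extended by zero, let $\zeta_g$ solve $\partial_t\zeta-\Delta\zeta=g$, $\zeta(0)=0$. For a dense set of $g\in X$, the Hessian of $\zeta_g(d)$ is invertible at every critical point in $\overline\Omega$.
\end{lemma}

\begin{proof}
The function $\zeta=\zeta_g(d)$ is smooth on $\overline\Omega$. Let $\tg$ be the unit tangent of $\partial\Omega$. Differentiating $\partial_\n\zeta=0$ along the boundary shows that $D^2\zeta(\tg,\n)=0$ at boundary critical points. We therefore consider three families of linear maps $L_x:X\to\R^2$: the gradient $\nabla\zeta(x)$ for $x\in\Omega$, and the pairs
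\[
\big(\partial_\tg\zeta,\,D^2\zeta(\tg,\tg)\big)(x),\qquad\big(\partial_\tg\zeta,\,D^2\zeta(\n,\n)\big)(x)\qquad(x\in\partial\Omega).
\]
We need $x\mapsto L_xg$ to have only nondegenerate zeros for the first family, and no zeros for the other two.

Each $L_x$ is onto. Otherwise a nontrivial combination $\mathsf L$ of the two derivatives at $x$ annihilates every $\zeta_g(d)$. If $\mathsf K$ is the Neumann heat kernel, then $\mathsf L\mathsf K(t,\cdot,y)=0$ for $(t,y)\in(d/2,d)\times\Omega_c$. By analyticity in $t$ and in $y$, this holds for all $t>0$ and $y\in\Omega$. For smooth $\xi$ with $\partial_\n\xi=0$ we have $e^{t\Delta}\xi\to\xi$ in $C^2(\overline\Omega)$ as $t\to0$, so $\mathsf L\xi=0$. This is impossible at an interior point. It is also impossible at a boundary point, as one sees by taking $\xi$ locally equal to $y_1$, $y_1^2$ or $y_2^2$, where $(y_1,y_2)$ are arclength and normal distance centred at $x$.

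Fix a family and a point $x$. Choose $g_1,g_2\in X$ such that the matrix $\mathsf M(y)=(L_yg_1,L_yg_2)$ is invertible in a neighbourhood $U$ of $x$, taken in $\Omega$ or in $\partial\Omega$. The zeros of $L_y(g+c_1g_1+c_2g_2)$ in $U$ are the solutions of $-\mathsf M(y)^{-1}L_yg=(c_1,c_2)$. By Sard's theorem, for almost every $(c_1,c_2)$ they are nondegenerate if $U\subset\Omega$ and absent if $U\subset\partial\Omega$. So the required property on a compact subset of $U$ holds for an open dense set of $g$. Countably many such compact sets suffice, and Baire's theorem concludes the proof.
\end{proof}

\begin{proposition}\label{trap}
Consider the following cases.
\begin{itemize}
\item[(a)] $\kappa>0$, $1<q<p'$, and $\tau>0$ is arbitrary.
\item[(b)] $\kappa<0$, $1<q<p'$, and $\tau=T_0$, a time depending only on $\Omega$ and $\Omega_c$.
\item[(c)] $\kappa\ne0$, $1<q<p'$, $a>0$ is prescribed, and $\tau$ is chosen depending on $a$ and $q$.
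\item[(d)] $\kappa\ne0$, $0<q<1$, and $\tau>0$ is arbitrary.
\end{itemize}
In each case there are constants $a$ (the prescribed one in case {\rm(c)}) and $C\ge1$ with the following property. For every $t_0>0$, any control on $(0,t_0)$ can be continued to $(t_0,t_0+\tau)$, with $\|f(t)\|_p\le a$ there, in such a way that
\[
m(t_0+\tau)\le CA^{-q},\qquad\int_\Omega v(t_0+\tau)\ge A/C,\qquad\text{where }A=\int_\Omega v(t_0).
\]
\end{proposition}

\begin{proof}
We have $A>0$, because $m>0$. Translate so that $t_0=0$ and $0\in\Omega_c$. Let $\beta(t)=e^{t\Delta}(v(0)/A)$. All constants below are uniform with respect to the probability density $v(0)/A$.

\step{1} \emph{Reduction to an additive control.}
We shall construct $t_1>0$ and a function $\omega\ge\beta/2$, equal to $\beta$ for $t\le t_1$, with $\partial_\n\omega=0$. The source $F=\partial_t\omega-\Delta\omega$ will vanish outside $\Omega_c$ and be bounded in $L^\infty(0,\tau;L^p)$. Since $\beta\ge c$ for $t\ge t_1$, the control $f=F/\omega$ is also bounded in that space.

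The function $w=v-Ae^{-t}\omega$ solves $\HH w=u+fw$, $w(0)=0$. Hence $w\ge0$, which gives $\int v(\tau)\ge Ae^{-\tau}/2$. By \eqref{basic}, \eqref{L2} and \eqref{H1}, $\|\nabla w\|_{L^4((0,\tau)\times\Omega)}\le C$ independently of $A$. The bound for $m$ is trivial if $A<2$. It therefore suffices to check the hypotheses of Lemma \ref{kill} for $P=\kappa e^{-t}\omega$ on an interval $J$ ending at $\tau$.

\step{2} \emph{Case {\rm(d)}.}
Let $t_1=d=\tau/2$. By Lemma \ref{Morse}, there is $g$ with $\|g-1\|_X<1$ such that $\zeta_g(d)$ has only nondegenerate critical points. They are finite in number, and $\zeta_g\ge0$.

Let $Z$ be close to $\zeta_g(d)$ in $C^2(\overline\Omega)$. In a fixed neighbourhood of each of these points, $|\nabla Z(x)-\nabla Z(y)|\ge c|x-y|$. Elsewhere $|\nabla Z|\ge c$. Thus $|\{|\nabla Z|\le\varrho\}|\le C\varrho^2$ for all $\varrho>0$.

Take $\omega=\beta+M\zeta_g(t-t_1)$ for $t\ge t_1$. If $M>0$ is large and $J$ is short, then $Z=\omega(t)/M$ is close to $\zeta_g(d)$ for $t\in J$. So Lemma \ref{kill}(ii) applies.

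\step{3} \emph{A singular source, for cases {\rm(a)--(c)}.}
Let $d=t_1=\tau/4$ in case (a). In cases (b) and (c), let $d=1$ and $\tau=t_1+3$, with $t_1$ to be chosen. Put $\alpha=2/q\in(2/p',2)$ and, for a small $\delta$ with $\overline{B_\delta}\subset\Omega_c$,
\[
g=\frac\alpha{2\pi}\delta^{-\alpha}|x|^{\alpha-2}1_{B_\delta},\qquad\zeta(t)=\int_0^te^{t'\Delta}g\,dt'.
\]
Then $\int g=1$, and $g\in L^p$ because $\alpha>2/p'$. The Newtonian potential $\mathcal N=-\frac1{2\pi}\log|\cdot|*g$ satisfies
\[
-\Delta\mathcal N=g,\qquad\nabla\mathcal N=-\frac1{2\pi}\min\{|x|/\delta,1\}^\alpha\frac x{|x|^2}.
\]
Let $G$ solve $-\Delta G=g-1/|\Omega|$, $\partial_\n G=0$, $\int G=0$. Then $\zeta(t)=t/|\Omega|+G-e^{t\Delta}G$. The difference $G-\mathcal N$ solves a Neumann problem with smooth data independent of $\delta$ and $\alpha$. In particular $\|G\|_1\le C$. Consequently there are $c_0,C_0>0$, independent of $\delta$ and $\alpha$, such that $\mathcal R=\zeta-\mathcal N$ satisfies
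\[
|\nabla\mathcal R|+|D^2\mathcal R|+|\partial_t\nabla\mathcal R|\le C_0\ \text{ on }[d,3d],\qquad e^{t\Delta}g\ge2c_0\ \text{ on }[d/2,3d].
\]
We shall choose a number $M$, with the sign of $\kappa$, such that
\begin{equation}\label{star}
|\nabla\beta|+|D^2\beta|+|\partial_t\nabla\beta|\le\tfrac12c_0|M|\qquad(t\ge t_1).
\end{equation}
For $t\in[t_1+d,\tau]$, let $\ell(t)=\nabla\mathcal R(t-t_1,0)+\nabla\beta(t,0)/M$. Then $|\ell|+|\ell'|\le C_0+c_0$.

Take smooth cutoffs with values in $[0,1]$: $\chi\in C_c^\infty(B_1)$, equal to $1$ near $0$, and $\theta(t)$, equal to $0$ for $t\le t_1+d$ and to $1$ on $J=[t_1+2d,\tau]$. For $t\ge t_1$, define
\[
\omega=\beta+M\big(\zeta(t-t_1)-\theta(t)\chi(x/\delta)\,\ell(t)\cdot x\big).
\]
The last term places the centre of the trap exactly at the singularity of $g$. We have
\begin{equation}\label{Fbound}
|F|\le|M|\,(g+C_\delta1_{B_\delta}).
\end{equation}

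\step{4} \emph{Verification of \eqref{focus}.}
On $J$, write $Z=\omega/M=\mathcal N+\widetilde{\mathcal R}$. Then $\nabla\widetilde{\mathcal R}(t,0)=0$ and $|D^2\widetilde{\mathcal R}|\le C/\delta$, with $C$ independent of $\delta$, $\alpha$ and $M$. In $B_\delta$ we have $\delta^{-\alpha}|x|^{\alpha-2}\ge\delta^{-2}$, and so
\[
\Delta Z-4\frac{x\cdot\nabla Z}{|x|^2}\ge\frac{4-\alpha}{2\pi}\delta^{-\alpha}|x|^{\alpha-2}-\frac C\delta\ge\frac1{2\pi}\delta^{-\alpha}|x|^{\alpha-2}
\]
when $\delta$ is small. We fix such a $\delta$, independently of $\alpha$ and $M$, and require also $(C_0+c_0)\delta\le c_0d$. Outside $B_\delta$, \eqref{star} gives
\[
\Delta Z=e^{(t-t_1)\Delta}g+\Delta\beta/M\ge c_0 .
\]
Let $\eta=|x|^2e^{-kZ}$ with $k=4/(c_0\delta^2)$. Then
\[
\eta^2\Delta Z-\nabla(\eta^2)\cdot\nabla Z=\eta^2\Big(\Delta Z-4\frac{x\cdot\nabla Z}{|x|^2}+2k|\nabla Z|^2\Big).
\]
Outside $B_\delta$ the bracket is at least $c_0-2/(k\delta^2)=c_0/2$. So it is at least $c|x|^{\alpha-2}$ in all of $\Omega$. The functions $Z$, $\nabla Z$ and $\partial_tZ$ are continuous and bounded on $J\times\overline\Omega$, and $P=\kappa Me^{-t}Z$ with $\kappa M>0$. Thus Lemma \ref{kill}(i) applies and gives $m(\tau)\le CA^{-q}$.

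\step{5} \emph{Choice of $M$ and $t_1$.}
In case (a), take $M>0$ so large that \eqref{star} holds. We have $\zeta\ge0$, and $\zeta(t)\ge c_0d$ for $t\ge d$. The choice of $\delta$ therefore gives $\omega\ge\beta$.

In cases (b) and (c), note that $g\le C_\delta|x|^{-1}$, so that $\zeta$ is bounded on $[0,3]\times\Omega$ independently of $\alpha$. First choose $|M|$ so small that \eqref{star} implies $|\omega-\beta|\le1/(4|\Omega|)$. Then choose $t_1$ so large that \eqref{star} and $\beta\ge1/(2|\Omega|)$ hold for $t\ge t_1$. Thus $\omega\ge\beta/2$. These choices depend only on $\Omega$ and $\Omega_c$, which proves (b).

By \eqref{Fbound}, $\|f(t)\|_p\le C_\alpha|M|$. Decreasing $|M|$ further before choosing $t_1$ proves (c).
\end{proof}

\subsection{Conclusion}
Fix one of the cases (a), (b), (d) of Proposition \ref{trap}, and write $T=2d+T_1+\tau$ with $d,T_1>0$. Use $f=0$ on $(0,2d)$, then $f=V_a$ for a time $T_1$, and finally the trap. Put $E=T_1a^p/p$. As $a\to\infty$, the cost is $E+O(1)$. The number $\int v(d)>0$ does not depend on $a$. By Lemmas \ref{amp} and \ref{eig},
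\[
\log\frac1{m(T)}\ge qT_1\sigma(a)-O(\log a)=(q+o(1))\Lambda(E,T_1).
\]
Hence
\begin{equation}\label{limsup}
\limsup_{\varepsilon\to0}\Theta(\varepsilon,T)\le\Big(\frac{p'}q\Big)^{p-1}\Big(\frac T{T_1}\Big)^{p-2}.
\end{equation}
In case (d), let $q\uparrow1$ and $T_1\uparrow T$. In case (a), let $q\uparrow p'$ and $T_1\uparrow T$. Together with \eqref{liminf}, this proves Theorem \ref{T1}.\qed

\section{Proof of Theorem \ref{T2}}\label{S4}

Part (a) follows from \eqref{limsup} in case (b) of Proposition \ref{trap}, on letting $q\uparrow p'$ and $T_1\uparrow T-T_0$. For part (b) we take $x_0=0$. We show that the signal released from $\Omega_c$ forms a barrier for a short time, whatever the control. Behind this barrier the signal is too regular to form a singular trap.

\subsection{A barrier}

\begin{lemma}\label{barrier}
There are absolute constants $K>5$ and $c_*>0$ with the following property. Let $B_{K\delta}\subset\Omega$ and $T\le c_*\delta^2$. Suppose that $\psi\ge0$ solves $\partial_t\psi=\Delta\psi$ in $(0,T]\times(\Omega\setminus\overline{B_{2\delta}})$, with $\partial_\n\psi=0$ on $\partial\Omega$ and $\psi(0)=0$. Then $x\cdot\nabla\psi\le0$ for $4\delta\le|x|\le5\delta$ and $t\le T$.
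\end{lemma}

\begin{proof}
By scaling, let $\delta=1$, and suppose that $T\le1/4$. Extend $\psi$ by zero to negative times. Fix $(t,x)$; after a rotation, $x=(x_1,0)$ with $4\le x_1\le5$. For $s<t$, write $\tau=t-s$. All constants in this proof are absolute.

\step{1} \emph{Earlier values are controlled by $\psi(t,x)$.}
By the parabolic Harnack inequality \cite{Moser}, a nonnegative caloric function in $(s-\varrho^2,s+\varrho^2]\times B_{2\varrho}(y)$ satisfies $\psi(s,y)\le C\psi(s+\varrho^2,y')$ for $|y-y'|\le\varrho$. Any $y$ with $|y|=3$ is joined to $x$ by a path of length at most $20$ in $\{3\le|\cdot|\le5\}$. Applying the inequality $\lceil400/\tau\rceil$ times along this path gives
\[
\psi(s,y)\le e^{C_1/\tau}\psi(t,x)\qquad(|y|=3,\ 0<s<t).
\]
Let $R=\max\{6,3+2\sqrt{C_1}\}$ and $K=R+2$. We use the function
\[
\Psi(s,y)=\tau^{-1/2}\exp\big((R-|y|)_+^2/(4\tau)\big),
\]
familiar from the localization of boundary blow-up \cite{SGKM}. It is $C^{1,1}$ in $y$ for $|y|\ge3$, and direct computation gives $\partial_s\Psi\ge\Delta\Psi$ there. It is constant in $y$ near $\partial\Omega$, and $\Psi\ge e^{C_1/\tau}$ on $|y|=3$. Comparison in $\Omega\setminus\overline{B_3}$ yields
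\begin{equation}\label{far}
\psi(s,y)\le\tau^{-1/2}\psi(t,x)\qquad(|y|\ge R,\ 0<s<t).
\end{equation}

\step{2} \emph{Representation in a half-plane.}
Let $\Gamma$ be the heat kernel of $\R^2$ and $\Gamma_\Pi$ the Dirichlet heat kernel of $\Pi=\{y_1>3\}$. Let $\xi\in C_c^\infty(B_{R+1})$ be nonnegative and equal to $1$ on $B_R$. Green's formula for $\xi\psi$ gives $\psi(t,x')=I_1(x')+I_2(x')$ for $x'$ near $x$, where
\begin{align*}
I_1(x')&=\int_0^t\!\!\int_{\partial\Pi}\frac{x_1'-3}\tau\,\Gamma(\tau,x'-y)\,\xi\psi\,dy_2\,ds,\\
I_2(x')&=\int_0^t\!\!\int_\Pi\psi\,\big(2\nabla_y\Gamma_\Pi\cdot\nabla\xi+\Gamma_\Pi\Delta\xi\big)\,dy\,ds .
\end{align*}
In $I_2(x)$ we have $|y|\ge R$ and $|x-y|\ge1$. By \eqref{far}, $|I_2(x)|+|\nabla I_2(x)|\le C_2\sqrt T\,\psi(t,x)$. The logarithmic $x_1$-derivative of the kernel of $I_1$ is
\[
\frac1{x_1-3}-\frac{x_1-3}{2\tau}\le1-\frac1{2T}\le-1 .
\]
Since $\xi\psi\ge0$, it follows that
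\[
\partial_1\psi(t,x)\le-I_1(x)+|\nabla I_2(x)|\le\big(C_2\sqrt T-1\big)\psi(t,x).
\]
Take $c_*=\min\{1/4,C_2^{-2}\}$.
\end{proof}

\subsection{Survival behind the barrier}

\begin{lemma}\label{survive}
Under the assumptions of Theorem \ref{T2}{\rm(b)}, for every $\epsilon>0$ there is $c_\epsilon>0$ such that every control satisfies
\[
m(T)\ge c_\epsilon A^{-1-2\epsilon},\qquad\text{where }A=2+\sup_{t\le T}\|v(t)\| .
\]
\end{lemma}

\begin{proof}
Let $\mathcal O=\Omega\setminus\overline{B_\delta}$ and $U=\Omega\setminus\overline{B_{4\delta}}$.

\step{1} \emph{Splitting the signal.}
Let $0\le\chi\le1$ be smooth, zero near $\overline{B_\delta}$ and equal to $1$ outside $B_{2\delta}$. Solve $\HH w=u$ in $\mathcal O$, with $w=0$ on $\partial B_\delta$ and $w(0)=\chi v_0$. By \eqref{basic} and the energy estimate, $w$ is bounded in $L^\infty(0,T;H^1(\mathcal O))\cap L^2(0,T;H^2(\mathcal O))$ independently of $f$.

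The difference $\psi=v-w$ solves $\HH\psi=0$ in $\mathcal O$. It is nonnegative by the maximum principle, and vanishes initially outside $B_{2\delta}$. Lemma \ref{barrier}, applied to $e^t\psi$, and local parabolic regularity give
\begin{equation}\label{psi}
x\cdot\nabla\psi\le0\quad(4\delta\le|x|\le5\delta),\qquad|\Delta\psi|\le CA\quad\text{in }(0,T)\times U .
\end{equation}

\step{2} \emph{A linear problem with absorption.}
Since $\nabla v\in L^4(Q)$, there is a variational solution $z\ge0$ of
\[
\partial_tz-\Delta z+\kappa\nabla\cdot(z\nabla v)=0\ \text{ in }U,\qquad z=0\ \text{ on }\partial B_{4\delta},\qquad z(0)=u_0,
\]
with no flux through $\partial\Omega$. It satisfies $\int_Uz\le m(0)$. Put $Y=\int_Uz^2$. Testing by $z$ as in Lemma \ref{lower}, and using \eqref{psi} and Nash's inequality, we obtain
\[
Y'+cY^2\le C\big(A+\|\Delta w\|_{L^2(U)}^2\big)Y .
\]
The last norm is bounded in $L^2(0,T)$. Hence $Y\le CA$ on $[0,T]$.

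\step{3} \emph{Choice of an annulus.}
The drift $\nabla w$ is of critical size, so we look for a place where its singular part is small. Divide $\{4\delta<|x|<5\delta\}$ into $n$ annuli of equal width. By \eqref{basic}, one of them, say $\mathcal A$, satisfies $\int_0^T\!\int_{\mathcal A}u^2\le C/n$. Let $\mathcal A'$ be its middle third, and let $\xi\in C_c^\infty(\mathcal A)$ satisfy $0\le\xi\le1$ and $\xi=1$ on $\mathcal A'$. In $\Omega$ we have $\xi w=w_1+w_2$, where
\[
\HH w_1=\xi u,\quad w_1(0)=0;\qquad\HH w_2=-2\nabla\xi\cdot\nabla w-w\Delta\xi,\quad w_2(0)=\xi v_0 .
\]
The second source is bounded in $L^4(Q)$. Theorem \ref{MR}, with $s=2$ and $s=p_0$, gives
\begin{equation}\label{w12}
\int_0^T\|w_1\|_{H^2}^2\le\frac Cn,\qquad\int_0^T\|\nabla w_2\|_\infty^2\le C_n .
\end{equation}
Here and below, $C$ does not depend on $n$.

\step{4} \emph{The mass of $z$.}
Let $\eta$ be the radial function that equals $0$ on the inner side of $\mathcal A'$, equals $1$ on the outer side, and rises across $\mathcal A'$ as a quarter period of a sine. Then $\eta^2\in C^{1,1}$ and $\Delta(\eta^2)\ge2|\nabla\eta|^2-C_n\eta^2$.

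Put $y=\int_Uz\eta^2$. Then $y(0)\ge\int_{\Omega\setminus B_{5\delta}}u_0>0$. Since $\kappa<0$, \eqref{psi} gives $\kappa\nabla\psi\cdot\nabla(\eta^2)\ge0$. By Young's inequality,
\[
y'=\int_Uz\big(\Delta(\eta^2)+\kappa\nabla v\cdot\nabla(\eta^2)\big)\ge-C_n\big(1+\|\nabla w_2\|_\infty^2\big)y-\kappa^2\int_Uz\eta^2|\nabla w_1|^2 .
\]
Trudinger's inequality \cite{Tru} states that $\int_\Omega\exp(c|h|^2/\|h\|_{H^1}^2)\le C$ for $0\ne h\in H^1(\Omega)$. For a probability density $\nu$, Jensen's inequality gives $\int\nu\Phi\le\log\int\nu^2+\log\int e^\Phi$. Together they yield
\[
\int\nu|h|^2\le C\|h\|_{H^1}^2\log\big(C\|\nu\|^2\big).
\]
While $y>0$, apply this to $h=\nabla w_1$ and $\nu=z\eta^2/y$, extended by zero. By Step 2, $\|\nu\|^2\le CA/y^2$. For a large constant $C_3$, the function $X=\log(C_3A/y^2)\ge1$ therefore satisfies
\[
X'\le C_n\big(1+\|\nabla w_2\|_\infty^2\big)+C\|w_1\|_{H^2}^2X .
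\]
By Gronwall's lemma and \eqref{w12}, $X\le e^{C/n}(\log A+C_n)$ on $[0,T]$; in particular $y$ stays positive. Choosing $n$ with $e^{C/n}\le1+2\epsilon$, we obtain
\[
\int_Uz(T)\ge y(T)\ge c_\epsilon A^{-\epsilon}.
\]

\step{5} \emph{Comparison with $u$.}
Let $\tilde u=e^{-rt}u$, $0<\vartheta\le1$ and $h=\vartheta z-\tilde u$. Then $h\le0$ at $t=0$ and on $\partial B_{4\delta}$, and
\[
\partial_th-\Delta h+\kappa\nabla\cdot(h\nabla v)=\mu e^{rt}\tilde u^2\quad\text{in }U .
\]
Test by $\min\{h_+/\lambda,1\}$ and let $\lambda\downarrow0$. The drift term is bounded by $|\kappa|\iint_{\{0<h<\lambda\}}|\nabla v||\nabla h|$, which tends to zero. Since $\tilde u<\vartheta z$ where $h>0$, we find
\[
\int_Uh_+(T)\le C\vartheta^2\int_0^TY\le C\vartheta^2A .
\]
Hence $e^{-rT}m(T)\ge c_\epsilon\vartheta A^{-\epsilon}-C\vartheta^2A$. Take for $\vartheta$ a small multiple of $A^{-1-\epsilon}$.
\end{proof}

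The first geometry of \eqref{G} holds here. By Lemma \ref{survive} and \eqref{vbound}, $\mathcal E(f)\le E$ implies $\log(1/m(T))\le(1+o(1))\Lambda(E,T)$ as $E\to\infty$. Thus $\liminf_{\varepsilon\to0}\Theta(\varepsilon,T)\ge(p')^{p-1}$. The opposite inequality is contained in Theorem \ref{T1}.\qed

\section{Proof of Theorem \ref{T3}}\label{S5}

\subsection{Persistence and the bound on the rate}
Let $f\in\mathcal F_a$ and $\sigma=\sigma(a)$. By \eqref{L2} and \eqref{basic}, $\|v(t)\|\le C\Phi(t)$, where
\[
\Phi(t)=1\ \text{ if }\sigma<0,\qquad\Phi(t)=(1+t)e^{\sigma t}\ \text{ if }\sigma\ge0 .
\]
The uniformly local version of \eqref{H1} gives $\|v(t)\|_{H^1}\le C\Phi(t)$. Hence $\|f(t)v(t)\|_s\le C\Phi(t)$ for $2<s<p$.

Let $b$ be as in Lemma \ref{lower}. By the uniformly local version of Theorem \ref{MR}, the integral of $b$ over any subinterval of $(0,t)$ of length at most one is bounded by $C\Phi(t)^{s'}$. Since $r>0$, we have $\gamma>0$ in Lemma \ref{lower}, and therefore
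\[
1/m(t)\le C\Phi(t)^{s'},
\]
uniformly in $f\in\mathcal F_a$. This proves (a). Letting $s\uparrow p$ proves (b).

\subsection{The optimal rate}
Let $a>a_*$ and choose $1<q_j\uparrow p'$. Case (c) of Proposition \ref{trap} provides traps of amplitude at most $a$, with durations $\tau_j$ and constants $C_j$. Choose $j(k)\to\infty$ so slowly that $\tau_{j(k)}+\log C_{j(k)}=O(\sqrt k)$.

After taking $f=0$ on $(0,1)$, run the following cycle for $k=1,2,\dots$: use $f=0$ for one unit of time, then $f=V_a$ for a time $k$, and then the trap with exponent $q_{j(k)}$. The resulting control belongs to $\mathcal F_a$. The $k$th cycle ends at a time $t_k=k^2/2+O(k^{3/2})$.

Let $A_k$ be the integral of $v$ when the $k$th trap begins. By Proposition \ref{trap} and Lemma \ref{amp},
\[
\log A_{k+1}\ge\log A_k+\sigma(a)(k+1)-O(\sqrt k).
\]
Thus $\log A_k\ge(\sigma(a)-o(1))t_k$, and
\[
\log m(t_k)\le\log C_{j(k)}-q_{j(k)}\log A_k\le-(p'\sigma(a)-o(1))t_k .
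\]
For $t\in[t_k,t_{k+1}]$ we have $m(t)\le e^{r(t-t_k)}m(t_k)$ and $t-t_k=o(t_k)$. Together with (b), this proves (c).

\subsection{The critical amplitude}
Let $a=a_*$, so that $\sigma(a)=0$. Continue any control given on a bounded interval by $f=V_a$. By \eqref{dual},
\[
\frac d{dt}\int_\Omega v\varphi_a\ge\big(\min_{\overline\Omega}\varphi_a\big)\,m .
\]
If $\int^\infty m<\infty$, then $m$ takes arbitrarily small values at arbitrarily late times. Otherwise $\int_\Omega v\to\infty$, and we obtain the same conclusion by switching to the trap of Proposition \ref{trap}(c) at a sufficiently late time. In either case, for any $k$ the control can be continued, with amplitude at most $a_*$, up to a time $t_k\ge k$ with $m(t_k)\le1/k$. Doing this for $k=1,2,\dots$ proves (d).\qed

\end{document}
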